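# Sparse positive bases with nearly maximal cosine measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal positive basis of $\mathbb R^n$ has cosine measure at most $1/n$. This paper studies how closely that bound can be approached when every vector has at most $s$ nonzero entries. For $s=2$ the best cosine measure is of order $n^{-3/2}$, while $s=3$ already allows $1/(6(n+1))$. The main result is that, for all $n,s\ge2$, the smallest possible relative loss against $1/n$ is at most $97\cdot2^{-s}$ and at least $2^{-s}s^{-C}-1/(n+1)$, where $C$ is an absolute constant. Consequently, for $n\ge3$ and $0<\varepsilon\le1/4$, the number of nonzero entries per vector needed to reach cosine measure $(1-\varepsilon)/n$ is $\log_2m+O(\log\log m)$, where $m=\min\{n+1,1/\varepsilon\}$. The constructions are explicit. The impossibility result rests on a lower bound for the distance from a sparse matrix with zero row sums to the matrices with orthonormal rows.

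**Keywords** Positive basis · Cosine measure · Sparse matrix · Regular simplex

## 1 Introduction

Positive bases go back to Davis [4], and they supply the polling directions of many direct search methods [3,11]. The guarantees for these methods improve with the cosine measure. For instance, the worst case bound on function evaluations studied in [6] is proportional to the number of directions divided by the square of their cosine measure.

Nævdal [12] proved that the largest cosine measure is $1/n$ for positive bases of $\mathbb R^n$ with $n+1$ vectors, and $1/\sqrt n$ for those with $2n$ vectors. Structured positive bases of intermediate size were later treated in [8]. Ivanov [10] recently extended the bound $1/\sqrt n$ to all sets of $2n$ vectors.

The two optimal configurations in [12] differ in one respect. The value $1/\sqrt n$ is attained by the coordinate directions, each of which changes a single variable. The value $1/n$ is attained only by regular simplices, whose standard coordinates involve dense vectors. This matters when a trial point is cheaper to evaluate if few variables have changed, as for partially separable functions [13]. The basis formed by $\mathbf e_1,\dots,\mathbf e_n$ and $-(\mathbf e_1+\dots+\mathbf e_n)$ has cosine measure $(n^2+2(n-1)\sqrt n)^{-1/2}$, see [9, Lemma 5.4]. It is asymptotically optimal, but one of its vectors still changes every variable.

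Let $\kappa(n,s)$ be the largest cosine measure of a minimal positive basis of $\mathbb R^n$ in which *every* vector has at most $s$ nonzero entries. We show that $\kappa(n,2)$ is of order $n^{-3/2}$, and that $\kappa(n,3)\ge1/(6(n+1))$. Our main result is that, for all $n,s\ge2$,

$$
\frac{2^{-s}}{s^{C}}-\frac1{n+1}\;\le\;1-n\,\kappa(n,s)\;\le\;97\cdot2^{-s},
$$

with an absolute constant $C$. Thus, for sparse vectors in high dimension, the bound of [12] can be lowered by a relative amount $2^{-s}$ and by no more, up to a factor polynomial in $s$.

The closest earlier work concerns exact orthogonality. Cheon and Shader [2] proved that an orthogonal matrix of order $N$ with a full row has at least $(\lfloor\log_2N\rfloor+3)N-2^{\lfloor\log_2N\rfloor+1}$ nonzero entries, and related the extremal matrices to the Haar wavelet. The Haar construction, together with a counting argument of Hansel [7], shows that $\kappa(n,s)=1/n$ exactly when $n+1\le2^s$. We include this as Theorem 1 and do not claim it as new. Hansel's argument needs all pairwise inner products to be negative, whereas in a nearly optimal basis almost all of them can be zero. Our proof uses his random choice of signs locally, on one range of row lengths at a time.

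We now fix the terminology. A finite set $D$ of nonzero vectors *positively spans* $\mathbb R^n$ if every vector is a nonnegative combination of its elements. It is a *positive basis* if no proper subset has this property. A positively spanning set has at least $n+1$ elements, and one with exactly $n+1$ is a *minimal positive basis*. The *cosine measure* of $D$ is

$$
\operatorname{cm}(D)=\min_{\|\mathbf u\|=1}\max_{\mathbf d\in D}\frac{\mathbf u^T\mathbf d}{\|\mathbf d\|}.
$$

It is positive exactly when $D$ positively spans [3,14]. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. For $s\ge2$ there are $s$-sparse minimal positive bases (see Theorem 2), and the maximum defining $\kappa(n,s)$ exists by compactness.

Section 2 collects the facts about simplices that we need. Section 3 contains the theorems and their proofs, and Sect. 4 describes what remains open.

## 2 Some background about simplices and orthogonal matrices

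Throughout, $N=n+1$ and logarithms have base two. We write $\mathbf e$ for the vector of ones and $\delta_{ij}$ for the Kronecker symbol. For matrices, $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}\mathbf X^T\mathbf Y$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms.

From [12, Theorem 1] we use the following. A minimal positive basis of unit vectors has cosine measure at most $1/n$, with equality if and only if all inner products between distinct vectors equal $-1/n$.

Vectors $\mathbf v_1,\dots,\mathbf v_N$ form a minimal positive basis if and only if they span $\mathbb R^n$ and

$$
\sum_ip_i\mathbf v_i=\mathbf 0\quad\text{for some }p_1,\dots,p_N>0\text{ with }\sum_ip_i=1, \tag{1}
$$

see [3,14]. In that case $\mathbf x\mapsto(\mathbf v_j^T\mathbf x)_j$ maps $\mathbb R^n$ bijectively onto the hyperplane orthogonal to $(p_j)_j$. Hence there are unique vectors $\mathbf x_1,\dots,\mathbf x_N$ with

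$$
\mathbf v_j^T\mathbf x_i=1-\delta_{ij}/p_i\qquad(1\le i,j\le N). \tag{2}
$$

The first lemma is essentially the vertex description of the cosine measure in [9, Sect. 3], specialized to simplices.

**Lemma 1** *Suppose that vectors in $\mathbb R^n$ satisfy (1) and (2), and put $R=\max_i\|\mathbf x_i\|$. Then $D=\{\mathbf v_1,\dots,\mathbf v_N\}$ is a minimal positive basis and*

$$
\operatorname{cm}(D)\ge\frac1{R\max_j\|\mathbf v_j\|}.
$$

*Equality holds if the $\mathbf v_j$ are unit vectors.*

*Proof* The matrix on the right of (2) is a rank one perturbation of an invertible diagonal matrix. Its rank is therefore at least $n$, so the $\mathbf v_j$ span $\mathbb R^n$.

Let $\mathbf u$ be a unit vector. By (1), $h=\max_j\mathbf v_j^T\mathbf u$ is positive. The numbers $q_i=p_i(1-\mathbf v_i^T\mathbf u/h)$ are nonnegative and sum to one. Taking inner products with each $\mathbf v_j$ shows that $\mathbf u/h=\sum_iq_i\mathbf x_i$. Thus $1/h\le R$, which proves the inequality. If the $\mathbf v_j$ are unit vectors, the direction of a longest $\mathbf x_i$ gives equality. $\square$

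The second lemma is the Haar construction, compare [2].

**Lemma 2** *For every $m\ge1$ there are $\lceil\log m\rceil$-sparse vectors $\mathbf u_1,\dots,\mathbf u_m\in\mathbb R^{m-1}$ with sum zero and $\mathbf u_i^T\mathbf u_j=\delta_{ij}-1/m$.*

*Proof* Split $\{1,\dots,m\}$ into two parts whose sizes differ by at most one, and repeat inside the parts until only singletons remain. For each of the $m-1$ splits, take a unit vector in $\mathbb R^m$ that is supported on the set being split, constant on each of its two parts, and orthogonal to $\mathbf e$. These vectors form an orthonormal basis of $\mathbf e^\perp$, and each index takes part in at most $\lceil\log m\rceil$ splits. The matrix having them as rows has the required columns. $\square$

The last lemma of this section turns a large cosine measure into approximate orthogonality. It is needed for Theorem 3.

**Lemma 3** *Let $\mathbf v_1,\dots,\mathbf v_N$ be a minimal positive basis of unit vectors with cosine measure $(1-\varepsilon)/n$, where $0\le\varepsilon\le1/2$. Put $a_i=\sqrt{Np_i}$, and let $\mathbf W$ be the matrix with columns $\sqrt{np_i}\,\mathbf v_i$. Then:*

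1. *$\mathbf W\mathbf a=\mathbf 0$, all $a_i\ge1/\sqrt2$, and at most $\varepsilon N$ of the $a_i$ exceed $\sqrt2$.*
2. *There is a matrix $\mathbf U\in\mathbb R^{n\times N}$ with orthonormal rows and $\|\mathbf W-\mathbf U\|_F^2\le6\varepsilon N$.*

*Proof* The identity $\mathbf W\mathbf a=\mathbf 0$ is (1). By Lemma 1, $R=n/(1-\varepsilon)$. By (2), $1/p_i-1=-\mathbf v_i^T\mathbf x_i\le R$, and so $a_i^2\ge1-\varepsilon$. The nonnegative numbers $a_i^2-1+\varepsilon$ sum to $\varepsilon N$, so at most $\varepsilon N$ of them exceed one. This proves the first part.

Let $\mathbf M=\sum_ip_i\mathbf v_i\mathbf v_i^T$. Equations (1) and (2) give $\mathbf M\mathbf x_i=-\mathbf v_i$, whence

$$
\operatorname{tr}\mathbf M^{-1}=\sum_ip_i\|\mathbf M^{-1}\mathbf v_i\|^2\le R^2 .
$$

Since $\mathbf W\mathbf W^T=n\mathbf M$, the singular values of $\mathbf W$ satisfy $\sum_k\sigma_k^2=n$ and $\sum_k\sigma_k^{-2}\le n(1-\varepsilon)^{-2}$. Obtain $\mathbf U$ by replacing them with ones. Then

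$$
\|\mathbf W-\mathbf U\|_F^2=\sum_k(\sigma_k-1)^2\le\sum_k(\sigma_k-\sigma_k^{-1})^2\le n\big((1-\varepsilon)^{-2}-1\big)\le6\varepsilon N.\qquad\square
$$

## 3 Results

We begin with the case in which sparsity costs nothing.

**Theorem 1** *Let $n,s\ge2$. Then $\kappa(n,s)=1/n$ if and only if $n+1\le2^s$.*

*Proof* If $N\le2^s$, normalize the vectors of Lemma 2 with $m=N$.

Conversely, suppose that $s$-sparse vectors $\mathbf v_1,\dots,\mathbf v_N$ have cosine measure $1/n$. Their pairwise inner products are negative, so any two have opposite signs in some coordinate. Following [7], choose independent uniform signs for the $n$ coordinates, and consider the event that all nonzero entries of $\mathbf v_i$ have the chosen signs. These $N$ events are disjoint, and each has probability at least $2^{-s}$. Hence $N\le2^s$. $\square$

All our constructions beyond this threshold use the next lemma. It is based on a random walk that mixes by shifting binary words, as in the de Bruijn graph [5], while the words become shorter.

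**Lemma 4** *For every $M\ge2$ there are $3$-sparse vectors $\mathbf d_1,\dots,\mathbf d_M\in\mathbb R^{M-1}$ with sum zero, and vectors $\mathbf y_1,\dots,\mathbf y_M\in\mathbb R^{M-1}$ with nonnegative entries, such that*

$$
\|\mathbf d_j\|^2\le3,\qquad\|\mathbf y_i\|^2\le6,\qquad\mathbf d_j^T\mathbf y_i=\delta_{ij}-\delta_{1j}.
$$

*Proof* For $t\ge0$, let layer $t$ contain one node for each binary word of length $\lceil t/2\rceil$. Number the nodes layer by layer and keep the first $M$. Node $1$ is the empty word, which is the only node of layer $0$.

A walk moves from layer $t\ge1$ to layer $t-1$ as follows. If $t$ is odd, it deletes the first letter. If $t$ is even, it deletes the first letter and appends an independent uniform bit. The walk stops at node $1$, and it never leaves the nodes that were kept. Let $P(r,j)$ be its transition probabilities. Each node can be entered from at most two nodes.

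Index the coordinates by $r=2,\dots,M$, and define

$$
\mathbf d_j(r)=\delta_{rj}-P(r,j),\qquad\mathbf y_i(r)=\Pr(\text{the walk started at }i\text{ visits }r).
$$

The vectors $\mathbf d_j$ are $3$-sparse, sum to zero, and have entries in $[-1,1]$. For $j\ne1$ we have $\mathbf y_i(j)=\delta_{ij}+\sum_r\mathbf y_i(r)P(r,j)$. Also $\sum_r\mathbf y_i(r)P(r,1)=1-\delta_{i1}$. These identities give the stated inner products.

Suppose the walk is in a layer with word length $l\ge1$ and has appended $k\ge0$ bits. Its word consists of the last $l$ letters of the initial word extended by these bits. It is therefore uniformly distributed on $2^{\min\{k,l\}}$ words, and this layer contributes at most $2^{-k}+2^{-l}$ to $\|\mathbf y_i\|^2$. Each value of $k$, and each value of $l$, occurs in at most two layers. Hence

$$
\|\mathbf y_i\|^2\le2\sum_{k\ge0}2^{-k}+2\sum_{l\ge1}2^{-l}=6.\qquad\square
$$

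If $\bar{\mathbf y}=\sum_lq_l\mathbf y_l$ is a convex combination, then $\mathbf y_i^T\bar{\mathbf y}\ge0$ and $\|\bar{\mathbf y}\|^2\le6$. Therefore

$$
\mathbf d_j^T(\mathbf y_i-\bar{\mathbf y})=\delta_{ij}-q_j,\qquad\|\mathbf y_i-\bar{\mathbf y}\|^2\le12. \tag{3}
$$

**Theorem 2** *For $n\ge3$ the following hold:*

1. $\sqrt{3/2}\,(n+1)^{-3/2}\le\kappa(n,2)\le\sqrt{12}\,(n-2)^{-3/2}$.
2. $\kappa(n,3)\ge1/(6(n+1))$.

*Proof* For the lower bound in part 1, take the vectors $\mathbf e_1,\ \mathbf e_2-\mathbf e_1,\ \dots,\ \mathbf e_n-\mathbf e_{n-1},\ -\mathbf e_n$, with $p_i=1/N$. The solution of (2) has $\mathbf x_i(r)=r$ for $r<i$ and $\mathbf x_i(r)=r-N$ for $r\ge i$. Thus $R^2\le\sum_{r=1}^nr^2\le N^3/3$, and Lemma 1 gives the bound.

For the upper bound, consider a minimal positive basis of $2$-sparse unit vectors, and let $\mathbf A$ have columns $p_i\mathbf v_i$. The rows of $\mathbf A$ are linearly independent and have sum zero, so each has at least two nonzero entries. There are at most $2n+2$ nonzero entries in all. Hence at least $n-2$ rows have exactly two.

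Such a row $r$ has the form $f_r(\mathbf e_i-\mathbf e_j)^T$ with $0<f_r\le\min\{p_i,p_j\}$. Regard it as an edge between $i$ and $j$. The resulting graph on $N$ vertices has degrees at most two, and it has no cycles because the rows are independent. It has at least $N-3$ edges, so it is a disjoint union of at most three paths.

We can assign to every edge one of its endpoints without repetition, so $\sum_rf_r\le1$. By convexity, $\sum_rf_r^{-2}\ge(n-2)^3$. One of the paths contributes at least a third of this sum. Let $i$ and $j$ be its ends. There is a vector $\mathbf y$, with entries $\pm1/f_r$ on the edges of this path and zeros elsewhere, for which $\mathbf A^T\mathbf y=\mathbf e_j-\mathbf e_i$. By (2), $\mathbf x_i-\mathbf x_j$ solves the same equation, so it equals $\mathbf y$. Consequently $4R^2\ge(n-2)^3/3$, and Lemma 1 completes part 1.

For part 2, use Lemma 4 with $M=N$ and put $p_i=q_i=1/N$. By (3), the vectors $\mathbf v_j=\mathbf d_j$ and $\mathbf x_i=-N(\mathbf y_i-\bar{\mathbf y})$ satisfy (1) and (2). Lemma 1 gives cosine measure at least $1/(\sqrt3\cdot\sqrt{12}\,N)$. $\square$

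The next lemma is the main step of the paper. For $\mathbf a=\mathbf e$, it bounds from below the distance between a sparse matrix with zero row sums and the matrices with orthonormal rows.

**Lemma 5** *There is an absolute constant $C>0$ with the following property. Let $s\ge2$ and $\varepsilon\ge0$, and let $\mathbf W\in\mathbb R^{n\times N}$ have $s$-sparse columns. Suppose that $\mathbf W$ and a vector $\mathbf a$ satisfy both conclusions of Lemma 3. Then*

$$
\varepsilon+1/N\ge2^{-s}s^{-C}.
$$

*Proof* Put $\eta=\varepsilon+1/N$, and let $T$ be the largest integer with

$$
6s^3\eta\,2^T\le1. \tag{4}
$$

Then $\eta>2^{-T}/(12s^3)$, so it suffices to prove $T\le s+C_1\log s$ for an absolute constant $C_1$. We may assume $T\ge1$.

The plan is to sort the rows by their number of nonzero entries. We show that, up to about $2^T$ entries, each doubling of this number costs nearly one nonzero entry per column.

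*Step 1: levels.* Call column $i$ *heavy* if $a_i>\sqrt2$. Call a row *clean* if it vanishes in all heavy columns. At most $s\varepsilon N$ rows are not clean.

Let $\ell(r)$ be the number of nonzero entries in row $r$. Since $\mathbf W\mathbf a=\mathbf 0$, no row has $\ell(r)=1$. For an integer $t\ge0$, called a *level*, let $S_t$ be the set of clean rows with $\ell(r)\le2^t$. Define

$$
b_t=\frac1N\sum_{r\in S_t\setminus S_{t-1}}\ell(r)\quad(t\ge1),\qquad h_t=\sum_{t'\ge1}2^{-|t-t'|}b_{t'}\quad(t\ge0).
$$

By sparsity,

$$
\sum_{t\ge1}b_t\le s. \tag{5}
$$

Call the level $t$ *good* if $h_t\le3$. Level $0$ is good, because $2^{-t}b_t\le|S_t\setminus S_{t-1}|/N$ gives $h_0\le1$. All sufficiently large levels are good as well.

Let $B_t(i)$ consist of $i$ and all columns $j$ such that some row of $S_t$ is nonzero in both columns $i$ and $j$. This relation is symmetric, and $|B_t(i)|\le s2^t$. If $t$ is good, then

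$$
\frac1N\sum_i|B_t(i)|\le1+\frac1N\sum_{r\in S_t}\ell(r)^2\le1+2^th_t\le4\cdot2^t. \tag{6}
$$

For good $t$, the number of clean rows outside $S_t$ is at most $N\sum_{t'>t}2^{1-t'}b_{t'}\le6N2^{-t}$. If also $t\le T$, then (4) gives

$$
N-|S_t|\le1+s\varepsilon N+6N2^{-t}\le7N2^{-t}. \tag{7}
$$

*Step 2: few columns can be sparse on a range of levels.* Let $\mu<\nu$ be good levels, put $m=\nu-\mu$, and assume $\nu+2m\le T$. For an integer $c\ge0$, let $\theta_c$ be the fraction of columns having at most $c$ nonzero entries in the rows of $S_\nu\setminus S_\mu$. We claim that

$$
\theta_c\le2^{7+(c-m)/4}. \tag{8}
$$

Suppose that $\theta=\theta_c$ violates (8). Put $\Lambda=s2^\nu$ and $\omega=\sqrt{6\eta\Lambda}$. From (4) and $\nu+2m\le T$ we obtain

$$
\omega\le2^{-m}/s,\qquad\varepsilon\le\omega\le\theta/128. \tag{9}
$$

Let $K_\mu=16\cdot2^\mu/\theta$ and $K_\nu=16\cdot2^\nu/\theta$. From the $\theta N$ columns in question, remove those that are heavy, those with $|B_\mu(i)|>K_\mu$, and those with $|B_\nu(i)|>K_\nu$. By (9) and (6), each of the three groups has at most $\theta N/4$ members. The remaining set $\Gamma$ therefore has $|\Gamma|\ge\theta N/4$.

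Let $\mathbf W_\nu$ and $\mathbf U_\nu$ be the submatrices of $\mathbf W$ and $\mathbf U$ with rows in $S_\nu$. Define

$$
\mathbf L=\mathbf W_\nu^T\mathbf W_\nu,\qquad\boldsymbol\Pi=\mathbf I-\mathbf U_\nu^T\mathbf U_\nu,\qquad\mathbf E=\mathbf L-\mathbf U_\nu^T\mathbf U_\nu .
$$

Then $\boldsymbol\Pi=\mathbf I-\mathbf L+\mathbf E$. The matrix $\boldsymbol\Pi$ is an orthogonal projection, and $\operatorname{tr}\boldsymbol\Pi\le7N2^{-\nu}$ by (7).

We shall use the following estimate twice. If the entries of $\mathbf X$ lie in $[0,\beta]$ and its row and column sums are at most $\beta\Lambda$, then

$$
|\langle\mathbf X,\mathbf E\rangle|\le3\beta\omega N. \tag{10}
$$

Indeed, such a matrix has $\|\mathbf X\|_F^2\le\beta^2\Lambda N$ and $\|\mathbf X\|_2\le\beta\Lambda$. With $\boldsymbol\Delta=\mathbf W_\nu-\mathbf U_\nu$ we have $\|\boldsymbol\Delta\|_F^2\le6\eta N$ and $\mathbf E=\mathbf U_\nu^T\boldsymbol\Delta+\boldsymbol\Delta^T\mathbf U_\nu+\boldsymbol\Delta^T\boldsymbol\Delta$. Hence

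$$
|\langle\mathbf X,\mathbf E\rangle|\le2\|\mathbf X\|_F\|\boldsymbol\Delta\|_F+\|\mathbf X\|_2\|\boldsymbol\Delta\|_F^2\le\beta N(2\omega+\omega^2),
$$

and (10) follows because $\omega\le1$.

Now let $\mathbf Z$ be the $N\times N$ matrix with $Z_{ik}=1$ if $i\in\Gamma$ and $k\in B_\nu(i)$, and $Z_{ik}=0$ otherwise. Its row and column sums are at most $\Lambda$. We estimate $\|\boldsymbol\Pi\mathbf Z\|_F$ from both sides.

*The lower estimate.* Let $\mathbf A$ be diagonal, with $A_{kk}=0$ if $k$ is heavy and $A_{kk}=a_k$ otherwise. For $i\in\Gamma$, the set $B_\nu(i)$ contains no heavy column. Row $i$ of $\mathbf L$ is supported on $B_\nu(i)$, and $\mathbf L\mathbf a=\mathbf 0$. Therefore $\langle\mathbf Z\mathbf A,\mathbf L\rangle=0$. By (10) with $\beta=\sqrt2$, and then (9),

$$
\langle\mathbf Z\mathbf A,\boldsymbol\Pi\rangle=\sum_{i\in\Gamma}a_i+\langle\mathbf Z\mathbf A,\mathbf E\rangle\ge\frac{\theta N}{4\sqrt2}-3\sqrt2\,\omega N\ge\frac{\theta N}8 .
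$$

On the other hand,

$$
\langle\mathbf Z\mathbf A,\boldsymbol\Pi\rangle=\langle\boldsymbol\Pi\mathbf Z,\boldsymbol\Pi\mathbf A\rangle\le\|\boldsymbol\Pi\mathbf Z\|_F\sqrt{2\operatorname{tr}\boldsymbol\Pi}.
$$

It follows that

$$
\|\boldsymbol\Pi\mathbf Z\|_F^2\ge2^{-10}\,\theta^2\,2^\nu N. \tag{11}
$$

*The upper estimate.* We combine the usual sampling and deletion argument [1] with Hansel's random signs. Mark each element of $\Gamma$ independently with probability $q=1/(2K_\mu)$. Independently of this, choose independent uniform signs $\xi_r$ for $r\in S_\nu\setminus S_\mu$. Let $J$ be the set of $i\in\Gamma$ such that

- $i$ is marked, and no other element of $B_\mu(i)$ is marked;
- $\xi_rW_{ri}\ge0$ for every $r\in S_\nu\setminus S_\mu$.

For $i\in\Gamma$, the probability $\pi_i=\Pr(i\in J)$ satisfies

$$
\pi_i\ge q(1-qK_\mu)2^{-c}=q\,2^{-c-1}.
$$

For distinct $i,j\in\Gamma$ we have $\Pr(i,j\in J)\le q\pi_i$. Indeed, this probability is zero if $j\in B_\mu(i)$, and otherwise the event $i\in J$ is independent of the mark of $j$.

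Put $z_i=1/\pi_i$ for $i\in J$ and $z_i=0$ for $i\notin J$, and let $G_{ij}=\mathbb E\,z_iz_j$. Then $\mathbb E\,z_i=1$ for $i\in\Gamma$, and

$$
G_{ii}\le2^{c+2}K_\mu,\qquad0\le G_{ij}\le2^{c+1}\quad(i\ne j).
$$

Two distinct columns in $J$ are never both nonzero in a row of $S_\mu$, and they never have opposite signs in a row of $S_\nu\setminus S_\mu$. So, for $i\ne j$, the inequality $G_{ij}>0$ implies $L_{ij}\ge0$, and hence $\Pi_{ij}\le E_{ij}$.

Let $\mathbf Q=\mathbf Z\mathbf Z^T$. Its entries lie in $[0,\Lambda]$, its row and column sums are at most $\Lambda^2$, and $Q_{ii}\le K_\nu$. Since $\mathbb E\,\operatorname{diag}(\mathbf z)\mathbf Z=\mathbf Z$, Jensen's inequality gives

$$
\begin{aligned}
\|\boldsymbol\Pi\mathbf Z\|_F^2&\le\mathbb E\,\|\boldsymbol\Pi\operatorname{diag}(\mathbf z)\mathbf Z\|_F^2=\sum_{i,j}G_{ij}Q_{ij}\Pi_{ij}\\
&\le2^{c+2}K_\mu K_\nu\operatorname{tr}\boldsymbol\Pi+\sum_{i\ne j}G_{ij}Q_{ij}E_{ij}.
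\end{aligned}
$$

The first term is at most $7\cdot2^{10}\,2^{c+\mu}N/\theta^2$. By (10) with $\beta=2^{c+1}\Lambda$, the second is at most $6\cdot2^c\Lambda\omega N$. This is at most $6\cdot2^{c+\mu}N$ by (9). Therefore

$$
\|\boldsymbol\Pi\mathbf Z\|_F^2\le2^{13}\,2^{c+\mu}N/\theta^2. \tag{12}
$$

Together, (11) and (12) give $\theta^4\le2^{23+c-m}$. This contradicts the assumption on $\theta$ and proves (8).

The average number of nonzero entries per column in the rows of $S_\nu\setminus S_\mu$ equals $\sum_{c\ge0}(1-\theta_c)$. Keeping the terms with $c<m$ and using (8), we obtain

$$
\sum_{\mu<t\le\nu}b_t\ge m-\sum_{k\ge1}\min\{1,2^{7-k/4}\}\ge\nu-\mu-34. \tag{13}
$$

*Step 3: levels that are not good.* Let $\mu<\nu$ be consecutive good levels, now with no restriction involving $T$. For $\mu<t<\nu$,

$$
3<h_t\le2^{\mu-t}h_\mu+2^{t-\nu}h_\nu+\sum_{\mu<t'\le\nu}2^{-|t-t'|}b_{t'}.
$$

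Summing over these $t$ gives $3(\nu-\mu-1)\le6+3\sum_{\mu<t'\le\nu}b_{t'}$. That is,

$$
\sum_{\mu<t\le\nu}b_t\ge\nu-\mu-3. \tag{14}
$$

*Step 4: adding the ranges.* Start with $t_0=0$. Given a good level $t_k<T$, let $\nu\ge t_k$ be the largest good level not exceeding $t_k+(T-t_k)/3$, and let $t_{k+1}$ be the next good level after $\nu$.

We have $\nu+2(\nu-t_k)\le T$. So (13) applies to the pair $t_k,\nu$, and it holds trivially if $\nu=t_k$. Adding (14) for the pair $\nu,t_{k+1}$ gives

$$
\sum_{t_k<t\le t_{k+1}}b_t\ge t_{k+1}-t_k-37.
$$

Moreover, $T-t_{k+1}<\frac23(T-t_k)$. The sequence therefore reaches a level $t_k\ge T$ after at most $1+2\log T$ steps. By (5),

$$
s\ge T-37(1+2\log T).
$$

This first shows that $T\le2s+C_0$ for an absolute constant $C_0$. Substituting that bound into the logarithm gives $T\le s+C_1\log s$, as required. $\square$

We can now prove the main theorem.

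**Theorem 3** *Let $C$ be the constant of Lemma 5. For all $n,s\ge2$ the following hold:*

1. *There is a minimal positive basis of $s$-sparse vectors in $\mathbb R^n$ with cosine measure at least $(1-97\cdot2^{-s})/n$.*
2. *Every minimal positive basis of $s$-sparse vectors in $\mathbb R^n$ has cosine measure at most*
$$
\frac1n\left(1-\frac{2^{-s}}{s^C}+\frac1{n+1}\right).
$$

*Proof* In part 1 we may assume $s\ge3$, since otherwise the bound is negative. By Theorem 1 we may also assume $N>2^s$.

Put $M=\lceil N/2^{s-3}\rceil$, and write $N=m_1+\dots+m_M$ with positive integers that differ by at most one. Then

$$
m_i\le2^{s-3},\qquad m_*:=\min_im_i\ge2^{s-4}.
$$

Since $n=\sum_i(m_i-1)+(M-1)$, we can divide the coordinates into blocks of sizes $m_1-1,\dots,m_M-1$ and a final block of size $M-1$.

Let $\mathbf u_{i1},\dots,\mathbf u_{im_i}$ be the vectors of Lemma 2, placed in block $i$. Place the vectors $\mathbf d_i$ and $\mathbf y_i$ of Lemma 4 in the final block. With $\lambda=\sqrt{2m_*}$ and $\bar{\mathbf y}=\sum_l(m_l/N)\mathbf y_l$, define

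$$
\mathbf v_{ij}=\mathbf u_{ij}+\frac\lambda{m_i}\mathbf d_i,\qquad\mathbf x_{ij}=-N\left(\mathbf u_{ij}+\frac{\mathbf y_i-\bar{\mathbf y}}\lambda\right).
$$

The $N$ vectors $\mathbf v_{ij}$ sum to zero, and each has at most $(s-3)+3$ nonzero entries. By Lemma 2 and (3),

$$
\mathbf v_{kl}^T\mathbf x_{ij}=-N\left[\delta_{ik}\Big(\delta_{jl}-\frac1{m_k}\Big)+\frac1{m_k}\Big(\delta_{ik}-\frac{m_k}N\Big)\right]=1-N\delta_{ik}\delta_{jl}.
$$

Thus (1) and (2) hold with all weights equal to $1/N$. Furthermore,

$$
\|\mathbf v_{ij}\|^2\le1+6/m_*,\qquad\|\mathbf x_{ij}\|^2\le N^2(1+6/m_*).
$$

By Lemma 1, the $\mathbf v_{ij}$ form a minimal positive basis $D$ with

$$
n\operatorname{cm}(D)\ge\frac{1-1/N}{1+96\cdot2^{-s}}\ge1-97\cdot2^{-s}.
$$

For part 2, normalize the vectors and write their cosine measure as $(1-\varepsilon)/n$, where $\varepsilon\ge0$ by [12]. If $\varepsilon>1/2$, the assertion is immediate. Otherwise the matrix $\mathbf W$ of Lemma 3 has $s$-sparse columns, and Lemma 5 gives $\varepsilon\ge2^{-s}s^{-C}-1/N$. $\square$

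In particular, for $n\ge2^{s+1}s^C$ the loss $1-n\kappa(n,s)$ lies between $2^{-s-1}s^{-C}$ and $97\cdot2^{-s}$. Solving for $s$ gives a statement that is uniform in the dimension and the accuracy.

**Corollary 1** *Let $n\ge3$ and $0<\varepsilon\le1/4$, and put $m=\min\{n+1,1/\varepsilon\}$. The least integer $s\ge2$ with $\kappa(n,s)\ge(1-\varepsilon)/n$ satisfies*

$$
\log m-C'\log\log m\le s\le\log m+8,
$$

*where $C'$ is an absolute constant.*

*Proof* By Theorem 1 and the first part of Theorem 3, both $\lceil\log(n+1)\rceil$ and $\lceil\log(97/\varepsilon)\rceil$ nonzero entries suffice. This gives the upper bound. The second part of Theorem 3 gives $2^{-s}s^{-C}\le\varepsilon+1/(n+1)\le2/m$. Hence $s\ge\log m-1-C\log(\log m+8)$, and the lower bound follows because $m\ge4$. $\square$

## 4 Discussion

The results determine the exponential rate at which sparse minimal positive bases approach the bound $1/n$, but they leave a factor polynomial in $s$. That factor comes from the $O(\log s)$ ranges of levels in Lemma 5, each of which loses a constant, and from the term $s^3$ in (4). We have not been able to remove it, and the constant $C$ given by the proof is large. It seems plausible that $1-n\kappa(n,s)$ is of order exactly $2^{-s}$ whenever $s\ge3$ and $n\ge2^{s+1}$. The best constants in Theorem 2 are also unknown.

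For direct search, the ratio $|D|/\operatorname{cm}(D)^2$ considered in [6] is of order $n^4$ for the best $2$-sparse minimal positive basis. With three nonzero entries per vector it drops to order $n^3$, the same order as for the regular simplex.

The constructions also give positive bases of intermediate size. If minimal positive bases are placed on disjoint blocks of coordinates, their union is a positive basis and the values of $\operatorname{cm}^{-2}$ add. For $s\ge7$, Theorem 3 therefore yields $s$-sparse positive bases of every size from $n+1$ to $2n$ whose cosine measure is at least $1-97\cdot2^{-s}$ times that of the orthogonal sums of regular simplices in [8]. The impossibility results above are proved only for $n+1$ vectors, and their analogues for intermediate sizes remain open.
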